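\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\real{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact performance of first-order methods with momentum and delays in smooth convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drori and Teboulle proved that the worst-case error after $N$ gradient steps of size $h/L$, $0<h\le1$, on a smooth convex function is exactly $LR^2/(4Nh+2)$. We extend this theorem to methods whose steps are nonnegative combinations of past gradients. The exact worst case becomes $LR^2/(4S+2)$, where $S$ is the sum of all the coefficients. We first prove this for time-varying methods that use gradients at most $\tau$ steps old, provided any $2\tau+1$ consecutive steps have total weight at most one. We then treat methods with unbounded memory that give weight $a_r$ to the gradient of age $r$. For these the formula holds for every $N$ if $\sum_r(2r+1)a_r\le1$, and for every large $N$ if $\sum_r(2r+1)a_r<2$, where the constant $2$ is best possible. This yields closed-form worst cases for the heavy-ball method, for Nesterov's method with constant momentum, and for the gradient method with arbitrary bounded delays.
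\medskip

\noindent{\bf Keywords:} Performance Estimation, Exact Rate of Convergence, Smooth Convex Minimization, Heavy Ball Method, Momentum, Delayed Gradients, Hardy's Inequality.
\end{abstract}

\section{Introduction}

Many first-order methods in common use move along a mixture of the current gradient and older ones. Momentum methods do so by design, and asynchronous methods do so because gradients arrive late. This paper determines the exact worst-case performance of a large class of such methods on convex functions with an $L$-Lipschitz gradient.

The model for results of this kind is a theorem of Drori and Teboulle \cite[Theorems 3.1 and 3.2]{DT}. They wrote the worst case of a method as the value of a Performance Estimation Problem (PEP). By exhibiting a dual solution, they showed that the gradient method with step size $h/L$, $0<h\le1$, started within distance $R$ of a minimizer, satisfies
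\begin{equation}\label{E:DT}
f(x_N)-f^*\le\frac{LR^2}{4Nh+2},
\end{equation}
and they gave a function attaining this bound. For methods that reuse past gradients, including the heavy-ball method of Polyak \cite{Polyak}, their bounds were numerical.

The gradient method itself is now well understood. Teboulle and Vaisbourd \cite{TV} gave an elementary proof of \eqref{E:DT} and extended it to an increasing sequence of steps. Kim \cite{Kim} proved the formula conjectured in \cite{DT} for all $0<h<2$; see also \cite{Zhao}. Schedules with occasional long steps attain the faster silver rate \cite{AP,GSW,ZJ}, which is optimal among predetermined schedules \cite{JH}.

For methods with memory, exact results are known for particular accelerated schemes, such as the optimized gradient method \cite{KF,Drori} and, for a gradient criterion, the fast gradient method \cite{Du}. For the heavy-ball method with constant parameters there are $O(1/N)$ bounds for the averaged iterate \cite{GFJ} and, for coercive functions, for the last iterate \cite{Sun}. Recent work gives lower bounds for variable parameters \cite{MZ} and exact exponential rates under strong convexity \cite{PT}. For delayed gradients, rates are known up to constant factors \cite{ASS,SK,FJ}. We know of no earlier exact formula, for general $N$, for the heavy-ball method or the delayed gradient method on smooth convex functions.

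We show that \eqref{E:DT} remains valid and tight for these methods, and for many others, once $Nh$ is replaced by the sum of all the step sizes. Section~\ref{S:setting} describes the setting and the idea of the analysis. Section~\ref{S:finite} treats time-varying methods with finite memory. It shows in particular that delays of at most $\tau$ steps do not change the worst case \eqref{E:DT} at all when $(2\tau+1)h\le1$. Section~\ref{S:momentum} treats momentum methods with arbitrary nonnegative weights $a_0,a_1,\dots$, under the condition $\bar h:=\sum_r(2r+1)a_r\le1$. Both results contain the theorem of Drori and Teboulle as the case without memory, and both also give the exact worst case of the final gradient norm. Section~\ref{S:long} extends the formula to the whole range $\bar h<2$ for large $N$. It also shows that, for the heavy-ball and delayed methods, the restrictions on the step size are necessary up to a constant factor. An inequality of Hardy type is proved in the appendix.

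\paragraph{Notation.} We write $f'$ for the gradient of $f$, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. Empty sums are zero.

\section{The Setting and the Main Idea}\label{S:setting}

\subsection{The Methods and Standing Assumptions}

The following are assumed throughout:
\begin{itemize}
\item $f:\real^d\to\real$ is convex and differentiable, and $f'$ is Lipschitz continuous with constant $L>0$.
\item $f$ has a minimizer $x_*$, with value $f^*$, and $\|x_0-x_*\|\le R$.
\end{itemize}
We study the class (FO) of \cite[Section 4]{DT}, with nonnegative step sizes.
\medskip

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm FO}
\begin{enumerate}\setcounter{enumi}{-1}
\item Input: $f$, $x_0\in\real^d$, and step sizes $h_{k,i}\ge0$ for $0\le i<k\le N$.
\item For $k=1,\dots,N$, set $x_k=x_{k-1}-\frac1L\sum_{i=0}^{k-1}h_{k,i}f'(x_i)$.
\end{enumerate}}}
\medskip

The weight of step $k$ and the total weight of the first $k$ steps are
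\[
\sigma_k=\sum_{i<k}h_{k,i},\qquad S_k=\sum_{j\le k}\sigma_j,
\]
with $\sigma_k=0$ for $k\notin\{1,\dots,N\}$. Our goal is the pair of bounds
\begin{equation}\label{E:main}
f(x_N)-f^*\le\frac{LR^2}{4S_N+2},\qquad \|f'(x_N)\|\le\frac{LR}{S_N+1}.
\end{equation}
In all proofs we scale and translate so that $L=1$, $x_*=0$ and $f^*=0$. We write $f_k=f(x_k)$ and $g_k=f'(x_k)$.

\subsection{An Auxiliary Sequence}

Algorithm FO spreads each gradient over several steps. We compare it with a sequence that applies the entire weight of each gradient at once. Put
\[
w_i=\sum_{k=i+1}^Nh_{k,i},\qquad \Lambda_k=\sum_{i<k}w_i,\qquad z_k=x_0-\sum_{i<k}w_ig_i .
\]
Then $z_0=x_0$, $z_N=x_N$ and $\Lambda_N=S_N$. For $i<k$, let $p_{k,i}=\sum_{n=k}^Nh_{n,i}$ be the weight of $g_i$ that is still unused before step $k$. From the definitions,
\begin{align}
x_{k-1}-z_k&=\sum_{i<k}p_{k,i}\,g_i, & \sum_{i<k}p_{k,i}&=\Lambda_k-S_{k-1},\label{E:pend1}\\
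x_k-z_k&=\sum_{i<k}p_{k+1,i}\,g_i, & \sum_{i<k}p_{k+1,i}&=\Lambda_k-S_k=:\rho_k .\label{E:pend2}
\end{align}

Auxiliary sequences like $z_k$ are standard in the study of momentum and delays \cite{GFJ,Mania,SK}. We combine $z_k$ with the potential
\[
\tfrac12\|x_k\|^2+S_kf_k+\tfrac12S_k(S_k+1)\|g_k\|^2,
\]
which is known from the tight analysis of the gradient method \cite{TV,ZJ,GSW,Thomsen}. To lose nothing in the combination, we replace $f_k$ by the value at $z_k$ of the tangent plane at $x_k$. The remainder is then a quadratic form in the differences of consecutive gradients, and the task is to control its sign.

\section{An Analytical Bound for Methods with Finite Memory}\label{S:finite}

\subsection{A Performance Estimate for Algorithm FO}

The upper bounds rest on the following standard fact \cite[Theorem 2.1.5]{Nesterov}.

\begin{proposition}\label{P:interp}
If $f$ is convex on $\real^d$ and $f'$ is $1$-Lipschitz, then for all $x,y$,
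\[
f(x)\ge f(y)+\ip{f'(y)}{x-y}+\tfrac12\|f'(x)-f'(y)\|^2 .
\]
\end{proposition}

Define
\[
\psi_k=f_k+\ip{g_k}{z_k-x_k}+\tfrac12\|g_k\|^2,\qquad \Delta_k=g_{k-1}-g_k .
\]
Apply Proposition~\ref{P:interp} to the pair $(x_*,x_i)$, to the pair $(x_i,x_n)$, and to $x_{k-1},x_k$ in both orders. This gives, respectively,
\begin{align}
\psi_i&\le\ip{g_i}{z_i},\label{E:star}\\
\psi_i&\ge\psi_n+\ip{g_n}{z_i-z_n}+\ip{g_i-g_n}{g_i+z_i-x_i},\label{E:pair}\\
\|\Delta_k\|^2&\le\ip{\Delta_k}{x_{k-1}-x_k}.\label{E:coco}
\end{align}
The last inequality uses a constraint that is discarded in the relaxed PEP (Q$'$) of \cite{DT}. For $1\le j<k\le N$, let
\[
H_{k,j}=\sum_{i<j}h_{k,i},\qquad P_{k,j}=\sum_{i<j}p_{k,i}.
\]

\begin{lemma}\label{L:step}
Let $1\le k\le N$ and let $t$ satisfy $u:=1+t+S_{k-1}-\Lambda_k\ge0$. Put $V=u/\sigma_k$ if $\sigma_k>0$, and $V=0$ otherwise. Then
\[
\psi_k+\frac t2\|g_k\|^2\le\psi_{k-1}+\Big(\frac t2-w_{k-1}\Big)\|g_{k-1}\|^2-D_k(t),
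\]
where
\[
D_k(t)=\Big(V-\frac t2\Big)\|\Delta_k\|^2-\sum_{j=1}^{k-1}(P_{k,j}+VH_{k,j})\ip{\Delta_k}{\Delta_j}.
\]
\end{lemma}

\begin{proof}
Since $z_{k-1}-z_k=w_{k-1}g_{k-1}$, inequality \eqref{E:pair} with $(i,n)=(k-1,k)$ reads
\[
\psi_k-\psi_{k-1}+w_{k-1}\|g_{k-1}\|^2\le\ip{\Delta_k}{x_{k-1}-z_k-g_{k-1}}.
\]
If $\sigma_k=0$, then $x_k=x_{k-1}$ and $\Delta_k=0$, so the claim follows. Otherwise, add the identity
\[
\tfrac t2\|g_k\|^2-\tfrac t2\|g_{k-1}\|^2=-t\ip{\Delta_k}{g_{k-1}}+\tfrac t2\|\Delta_k\|^2 .
\]
Then add to the right side the quantity $V(\ip{\Delta_k}{x_{k-1}-x_k}-\|\Delta_k\|^2)$, which is nonnegative by \eqref{E:coco}. By \eqref{E:pend1}, the right side becomes
\[
\Big(\frac t2-V\Big)\|\Delta_k\|^2+\Big\langle\Delta_k,\ \sum_{i<k}(p_{k,i}+Vh_{k,i})g_i-(1+t)g_{k-1}\Big\rangle .
\]
The coefficients $p_{k,i}+Vh_{k,i}$ sum to $\Lambda_k-S_{k-1}+u=1+t$. Substituting $g_i-g_{k-1}=\sum_{i<j<k}\Delta_j$ shows that this expression equals $-D_k(t)$.
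\end{proof}

We now sum these inequalities. The freedom to start at an index $m>0$ is needed only in Section~\ref{S:long}.

\begin{lemma}\label{L:sum}
Let $0\le m<N$ satisfy $\rho_m\le1$. Put $\lambda_k=\Lambda_k-\Lambda_m$ and $Q_m=\sum_{k=m+1}^N\lambda_kD_k(\lambda_k)$. Then
\begin{equation}\label{E:sum}
\tfrac12\|x_N\|^2+\lambda_N\psi_N+\tfrac12\lambda_N^2\|g_N\|^2\le\tfrac12\|z_m\|^2-Q_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_k=\frac12\|z_k\|^2+\lambda_k\psi_k+\frac12\lambda_k^2\|g_k\|^2$ and let $k>m$. By \eqref{E:star},
\[
\tfrac12\|z_k\|^2\le\tfrac12\|z_{k-1}\|^2-w_{k-1}\psi_{k-1}+\tfrac12w_{k-1}^2\|g_{k-1}\|^2 .
\]
Lemma~\ref{L:step} applies with $t=\lambda_k$, because $u=1+S_{k-1}-\Lambda_m\ge1-\rho_m\ge0$. Multiply its conclusion by $\lambda_k$ and add it to the last inequality. Since $\lambda_k-w_{k-1}=\lambda_{k-1}$, the result is $E_k\le E_{k-1}-\lambda_kD_k(\lambda_k)$. Now sum over $k$ and use $z_N=x_N$.
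\end{proof}

\begin{lemma}\label{L:final}
The bounds \eqref{E:main} follow from the inequality
\begin{equation}\label{E:energy}
\tfrac12\|x_N\|^2+S_N\psi_N+\tfrac12S_N^2\|g_N\|^2\le\tfrac12\|x_0\|^2 .
\end{equation}
In particular, they hold whenever $Q_0\ge0$.
\end{lemma}

\begin{proof}
Write $S=S_N$. Since $\psi_N=f_N+\frac12\|g_N\|^2$, the left side of \eqref{E:energy} equals $\frac12\|x_N\|^2+Sf_N+\frac12S(S+1)\|g_N\|^2$. By \eqref{E:star},
\[
(S+1)f_N\le(S+1)\ip{g_N}{x_N}-\tfrac12(S+1)\|g_N\|^2\le\tfrac12\|x_N\|^2+\tfrac12S(S+1)\|g_N\|^2,
\]
so that left side is at least $(2S+1)f_N$. It is also at least $\frac12(S+1)^2\|g_N\|^2$, because $\|x_N\|\ge\|g_N\|$ and $f_N\ge\frac12\|g_N\|^2$. The last claim follows from \eqref{E:sum} with $m=0$.
\end{proof}

For later use we write out $Q_0$. With $U_k=1+S_{k-1}$, $V_k=U_k/\sigma_k$ and $M_{k,j}=P_{k,j}+V_kH_{k,j}$,
\begin{equation}\label{E:Q}
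Q_0=\sum_k\Lambda_k\Big(V_k-\frac{\Lambda_k}2\Big)\|\Delta_k\|^2-\sum_{j<k}\Lambda_kM_{k,j}\ip{\Delta_k}{\Delta_j}.
\end{equation}
Indices with $\sigma_k=0$ have $\Delta_k=0$, and we omit them from such sums. The remaining indices satisfy $\Lambda_k\ge S_k>0$.

\subsection{A Tight Bound for Time-Varying Steps}

\begin{theorem}\label{T:finite}
Let $\tau\ge0$ be an integer. Suppose that $h_{k,i}=0$ whenever $i<k-1-\tau$, and that
\begin{equation}\label{E:window}
\sigma_k+\sigma_{k+1}+\dots+\sigma_{k+2\tau}\le1\quad\text{for all }k .
\end{equation}
Then Algorithm FO satisfies
\[
f(x_N)-f^*\le\frac{LR^2}{4S_N+2},\qquad \|f'(x_N)\|\le\frac{LR}{S_N+1}.
\]
\end{theorem}

\begin{proof}
We show that $Q_0\ge0$. Inserting
$\ip{\Delta_k}{\Delta_j}\le\frac{\sigma_j}{\sigma_k}\|\Delta_k\|^2+\frac{\sigma_k}{4\sigma_j}\|\Delta_j\|^2$
in \eqref{E:Q} gives
\begin{equation}\label{E:schur}
Q_0\ge\sum_k\frac{\|\Delta_k\|^2}{\sigma_k}\Big[\Lambda_kU_k-\frac{\Lambda_k^2\sigma_k}2-\Lambda_k\sum_{j<k}\sigma_jM_{k,j}-\frac14\sum_{n>k}\Lambda_n\sigma_nM_{n,k}\Big].
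\end{equation}
Fix $k$, and put $b=S_{k-1}-S_{k-1-\tau}$ and $b'=1-b-\sigma_k$. By \eqref{E:window}, $0\le S_{k+\tau}-S_k\le b'$. The gradients $g_0,\dots,g_{j-1}$ are not used after step $j+\tau$. Hence $M_{n,j}=0$ for $n>j+\tau$, and $\Lambda_j\le S_{j+\tau}$. In particular $\rho_k\le b'$, and
\begin{equation}\label{E:LU}
\Lambda_n\le S_{k+2\tau}\le U_k\qquad(k\le n\le k+\tau).
\end{equation}

In the first inner sum of \eqref{E:schur}, only the indices $j\ge k-\tau$ contribute, and their weights $\sigma_j$ add up to $b$. We have $P_{k,j}\le\Lambda_k-S_{k-1}\le1-b$ and $V_kH_{k,j}\le U_k$. Since $U_k\ge1+b$,
\[
\sum_{j<k}\sigma_jM_{k,j}\le b(U_k+1-b)\le\frac{2b}{1+b}\,U_k .
\]

In the second inner sum, only the indices $n\le k+\tau$ contribute, and their weights add up to at most $b'$. They satisfy $P_{n,k}\le\rho_k$ and $\sigma_nV_n=U_n\le1+S_k+b'$. Moreover, $\sum_{n>k}H_{n,k}=\rho_k$. Together with \eqref{E:LU}, this gives
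\[
\sum_{n>k}\Lambda_n\sigma_nM_{n,k}\le U_k\,\rho_k\,(1+S_k+2b').
\]
Now $\rho_k/\Lambda_k=\rho_k/(S_k+\rho_k)\le b'/(S_k+b')$ and $S_k+b'\ge1$. So the last bound is at most
\[
\Lambda_kU_k\,b'\Big(1+\frac{1+b'}{S_k+b'}\Big)\le\Lambda_kU_k\,b'(2+b').
\]

Let $y=1-b=\sigma_k+b'\in(0,1]$. Using $\Lambda_k\le U_k$ in the second term, the bracket in \eqref{E:schur}, divided by $\Lambda_kU_k$, is at least
\[
1-\frac{\sigma_k}2-\frac{2b}{1+b}-\frac{b'(2+b')}4\ \ge\ \frac y{2-y}-\frac y2-\frac{y^2}4\ =\ \frac{y^3}{4(2-y)}\ \ge\ 0 .
\]
Thus $Q_0\ge0$, and Lemma~\ref{L:final} applies.
\end{proof}

Neither bound can be lowered, for any choice of step sizes. The proof uses the function from \cite[Theorem 3.2]{DT}.

\begin{theorem}\label{T:lower}
For all $L,R>0$, $d,N\ge1$ and all step sizes $h_{k,i}\ge0$, each of the two inequalities in \eqref{E:main} is an equality for some $f$ and $x_0$ satisfying the standing assumptions.
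\end{theorem}

\begin{proof}
Take $L=R=1$ and a unit vector $x_0$. For $0<\gamma\le1/(S_N+1)$, let
\[
f(x)=\begin{cases}\frac12\|x\|^2,&\|x\|\le\gamma,\\ \gamma\|x\|-\frac12\gamma^2,&\|x\|\ge\gamma.\end{cases}
\]
This function is convex, and its gradient is the projection onto a ball, so it is $1$-Lipschitz. Since $1-\gamma S_k\ge\gamma$, induction gives $x_k=(1-\gamma S_k)x_0$ and $g_k=\gamma x_0$ for $k\le N$. The choice $\gamma=1/(2S_N+1)$ gives $f_N=1/(4S_N+2)$. The choice $\gamma=1/(S_N+1)$ gives $\|g_N\|=1/(S_N+1)$.
\end{proof}

\begin{example}{\bf The gradient method with delays.}
Let
\[
x_{k+1}=x_k-\frac hLf'(x_{k-\tau_k}),\qquad 0\le\tau_k\le\min\{k,\tau\}.
\]
If $(2\tau+1)h\le1$, then for every sequence of delays the worst-case error is exactly $LR^2/(4Nh+2)$. The proof of Theorem~\ref{T:finite} concerns one trajectory at a time, so the delays may even be chosen by an adversary who observes the run. The case $\tau=0$ is \eqref{E:DT}.
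\end{example}

\section{A Class of Momentum Methods: Analytical Bounds}\label{S:momentum}

Momentum methods never discard a gradient, so Theorem~\ref{T:finite} would require $S_N\le1$ for them. In this section the largest age of a gradient is replaced by its mean age.

\subsection{A General Momentum Method: Definition and Examples}

\noindent\fbox{\parbox{0.96\textwidth}{{\bf Algorithm MM}
\begin{enumerate}\setcounter{enumi}{-1}
\item Input: $f$, $x_0\in\real^d$, and weights $a_0,a_1,\ldots\ge0$, not all zero.
\item For $k=0,1,\dots$, set $x_{k+1}=x_k-\frac1L\sum_{r=0}^ka_rf'(x_{k-r})$.
\end{enumerate}}}
\medskip

This is Algorithm FO with $h_{k,i}=a_{k-1-i}$. For $0\le i<k\le N$,
\begin{equation}\label{E:stat}
\sigma_k=\sum_{r<k}a_r,\qquad S_k=\sum_r(k-r)_+a_r,\qquad w_i=\sigma_{N-i}.
\end{equation}
We put
\[
s=\sum_ra_r,\qquad c=\sum_rra_r,\qquad \bar h=s+2c=\sum_r(2r+1)a_r .
\]
For the gradient method, $\bar h=h$.

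\begin{example}{\bf The heavy-ball method.}\label{X:hb}
For $\alpha>0$ and $0\le\beta<1$, let
\[
x_{k+1}=x_k-\frac\alpha Lf'(x_k)+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0 .
\]
Here $a_r=\alpha\beta^r$, so
\[
\bar h=\frac{\alpha(1+\beta)}{(1-\beta)^2},\qquad S_N=\frac{\alpha}{1-\beta}\Big(N-\frac{\beta(1-\beta^N)}{1-\beta}\Big).
\]
\end{example}

\begin{example}{\bf Nesterov's method with constant momentum.}
Let $y_0=x_0$ and
\[
y_{k+1}=x_k-\frac\alpha Lf'(x_k),\qquad x_{k+1}=y_{k+1}+\beta(y_{k+1}-y_k).
\]
The query points $x_k$ follow Algorithm MM with $a_0=\alpha(1+\beta)$ and $a_r=\alpha\beta^{r+1}$ for $r\ge1$. Hence $\bar h=\alpha+\alpha\beta(1+\beta)/(1-\beta)^2$.
\end{example}

\subsection{A Tight Bound for MM}

We separate the contributions of the different ages $r$ to \eqref{E:Q}. For $1\le j<k$, let $H^r_{k,j}=1$ if $r<k\le j+r$, and $H^r_{k,j}=0$ otherwise. Let
\[
P^r_{k,j}=\#\{i:\ 0\le i<j,\ i+1+r\ge k\}=\min\{j,\,(j+r+1-k)_+\}.
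\]
Then
\begin{equation}\label{E:split}
H_{k,j}=\sum_ra_rH^r_{k,j},\qquad P_{k,j}\le\sum_ra_rP^r_{k,j}.
\end{equation}
The combination that will appear is
\[
T^r_{k,j}:=\frac{P^r_{k,j}+kH^r_{k,j}}j=
\begin{cases}1,&k\le r,\\ 1+\dfrac{r+1}j,&r<k\le j+r,\\ 0,&k>j+r.\end{cases}
\]
These numbers depend neither on the method nor on $N$. The following estimate for them is proved in the appendix.

\begin{lemma}\label{L:hardy}
Let $(\phi_k)_{k\ge1}$ be a finitely supported real sequence, and let $G_k=\sum_{j>k}\phi_j/j$. Then for every integer $r\ge0$,
\[
\sum_{j<k}T^r_{k,j}\phi_k\phi_j\le\Big(2r+\frac12\Big)\sum_k\phi_k^2 .
\]
Moreover, $\sum_{k\ge0}G_k^2\le4\sum_k\phi_k^2$.
\end{lemma}

\begin{theorem}\label{T:momentum}
If $\bar h\le1$, then for every $N\ge1$ Algorithm MM satisfies
\[
f(x_N)-f^*\le\frac{LR^2}{4S_N+2},\qquad \|f'(x_N)\|\le\frac{LR}{S_N+1},
\]
and both bounds are attained.
\end{theorem}

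\begin{proof}
By Theorem~\ref{T:lower} and Lemma~\ref{L:final}, it suffices to show that $Q_0\ge0$. By \eqref{E:stat}, the weights $w_i$ are nonincreasing and at most $s$, so the same is true of $\Lambda_k/k$. Also, when $\sigma_k>0$,
\[
V_k=k+\frac{1-\sum_{r<k}(r+1)a_r}{\sigma_k}.
\]
Since $\bar h\le1$, the fraction is nonnegative and nonincreasing in $k$. Hence $V_k\ge k$, and $V_k/k$ is nonincreasing.

Put $\phi_k=\sqrt{\Lambda_kV_k}\,\|\Delta_k\|$, with $\phi_k=0$ when $\sigma_k=0$. Then
\[
\Lambda_k\Big(V_k-\frac{\Lambda_k}2\Big)\|\Delta_k\|^2=\Big(1-\frac{\Lambda_k}{2V_k}\Big)\phi_k^2\ge\Big(1-\frac s2\Big)\phi_k^2 .
\]
For $j<k$, both $\Lambda_k/\Lambda_j$ and $V_k/V_j$ are at most $k/j$. Therefore
\begin{align*}
\Lambda_kM_{k,j}\ip{\Delta_k}{\Delta_j}
&\le\sqrt{\frac{\Lambda_k}{\Lambda_j}}\bigg(\frac{P_{k,j}}{\sqrt{V_kV_j}}+\sqrt{\frac{V_k}{V_j}}\,H_{k,j}\bigg)\phi_k\phi_j\\
&\le\frac{P_{k,j}+kH_{k,j}}j\,\phi_k\phi_j\ \le\ \sum_ra_rT^r_{k,j}\phi_k\phi_j .
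\end{align*}
By \eqref{E:Q} and Lemma~\ref{L:hardy},
\[
Q_0\ge\Big(1-\frac s2-\sum_r\Big(2r+\frac12\Big)a_r\Big)\sum_k\phi_k^2=(1-\bar h)\sum_k\phi_k^2\ge0 .\qedhere
\]
\end{proof}

For instance, when $\alpha\le(1-\beta)^2/(1+\beta)$, the worst-case error of the heavy-ball method after any number $N$ of steps is exactly
\begin{equation}\label{E:hb}
LR^2\bigg(\frac{4\alpha N}{1-\beta}-\frac{4\alpha\beta(1-\beta^N)}{(1-\beta)^2}+2\bigg)^{-1}.
\end{equation}

\section{Longer Steps: The Range of the Exact Bound}\label{S:long}

\subsection{A Tight Bound for $\bar h<2$}

For the gradient method with $0<h<2$, the worst case is $\frac{LR^2}2\max\{(2Nh+1)^{-1},(1-h)^{2N}\}$ \cite{Kim}, so \eqref{E:DT} holds once $N$ is large. We now prove the corresponding statement for all momentum methods, without using that result.

The form $Q_0$ may now be negative. We show that this forces the first few gradients to differ appreciably from $g_N$. In that case a different treatment of the first steps produces a surplus, and Lemma~\ref{L:sum} can be started later.

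In this subsection $\varepsilon:=1-\bar h/2=1-s/2-c$ is positive. The letter $C$ denotes constants that depend only on the weights $(a_r)$ and may change from line to line. Put
\[
\phi_k=k\|\Delta_k\|,\qquad A^2=\sum_{k=1}^N\phi_k^2,\qquad e_k=g_k-g_N .
\]
Since $\|e_k\|\le\sum_{j=k+1}^N\phi_j/j$, Lemma~\ref{L:hardy} gives
\begin{equation}\label{E:e}
\sum_{k=0}^N\|e_k\|^2\le4A^2 .
\end{equation}
From \eqref{E:stat} we have, for $0\le k\le N$,
\begin{equation}\label{E:asym}
sk-c\le S_k\le\Lambda_k\le sk,\qquad 0\le k(s-\sigma_k)\le c .
\end{equation}
In particular $\rho_k\le c<1$, so Lemma~\ref{L:sum} applies for every $m$. Every positive $\sigma_k$ is at least the first nonzero $a_r$.

\begin{lemma}\label{L:tail}
Let $\bar h<2$. In the following statements, $K$, $\kappa$ and $m_\eta$ do not depend on $N$, $d$, $f$ or $x_0$.
\begin{enumerate}
\item[(a)] There are an integer $K$ and $\kappa>0$ such that, if $N\ge K$ and $Q_0<0$, then $\sum_{k=0}^K\|e_k\|^2\ge\kappa A^2$.
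\item[(b)] For every $\eta>0$ there is $m_\eta$ such that $Q_m\ge-\eta A^2$ whenever $m_\eta\le m<N$.
\item[(c)] For $1\le n\le N$, we have $\psi_n\ge\psi_N+(S_N-\Lambda_n)\|g_N\|^2-CA^2/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m$ and let $\chi_k=(1-m/k)_+$. For $k>m$ with $\sigma_k>0$, the multiplier in $D_k(\lambda_k)$ is $\tilde V_k=(1+S_{k-1}-\Lambda_m)/\sigma_k$. By \eqref{E:asym},
\[
|\lambda_k-sk\chi_k|\le C,\qquad |\tilde V_k-k\chi_k|\le C .
\]
So the $k$th diagonal term of $Q_m$ is at least $\big(s(1-s/2)\chi_k^2-C/k\big)\phi_k^2$. By \eqref{E:split}, the off-diagonal terms have total absolute value at most
\[
\sum_ra_r\sum_{k>m}\sum_{j<k}\frac{\lambda_k(P^r_{k,j}+\tilde V_kH^r_{k,j})}{kj}\,\phi_k\phi_j .
\]
We split this sum at an age $J\ge1$, and write $C_J$ for constants that may also depend on $J$.

The fraction is always at most $CT^r_{k,j}$. By Lemma~\ref{L:hardy}, the ages $r>J$ contribute at most $\delta_JA^2$, where $\delta_J=C\sum_{r>J}ra_r$ tends to zero as $J\to\infty$.

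For $r\le J$, only pairs with $0<k-j\le r$ contribute. For these, $P^r_{k,j}+\tilde V_kH^r_{k,j}\le j\chi_j+C_J$, so the fraction is at most $s\chi_k\chi_j+C_J/j$. We also have $k\le(J+1)j$ and
\[
\sum_{0<k-j\le r}\chi_k\phi_k\,\chi_j\phi_j\le r\sum_k\chi_k^2\phi_k^2 .
\]
Since $s(1-s/2)-sc=s\varepsilon$, these estimates give
\begin{equation}\label{E:coercive}
Q_m\ge s\varepsilon\sum_k\chi_k^2\phi_k^2-\delta_JA^2-C_J\sum_{k>(m-J)_+}\frac{\phi_k^2}k .
\end{equation}

For (a), take $m=0$, so that $\chi_k=1$. Choose $J$ with $\delta_J\le s\varepsilon/4$, and then $K$ with $C_J/K\le s\varepsilon/4$. Then
\[
Q_0\ge\frac{s\varepsilon}2A^2-C_JK\sum_{k=1}^K\|\Delta_k\|^2\ge\frac{s\varepsilon}2A^2-4C_JK\sum_{k=0}^K\|e_k\|^2,
\]
which proves (a). For (b), choose $J$ with $\delta_J\le\eta/2$, and then $m_\eta>J$ with $C_J/(m_\eta-J)\le\eta/2$.

For (c), apply Lemma~\ref{L:step} for each $k>n$ with $t_k=2(\Lambda_k-\Lambda_n)$. This is allowed because $u=1+S_{k-1}+\Lambda_k-2\Lambda_n\ge1-\rho_n>0$. As $t_k/2-w_{k-1}=t_{k-1}/2$, the inequalities telescope to
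\[
\psi_N+(S_N-\Lambda_n)\|g_N\|^2\le\psi_n-\sum_{k>n}D_k(t_k).
\]
Both $t_k$ and the corresponding $V$ lie in $[0,Ck]$, so
\[
-D_k(t_k)\le\frac Ck\Big(\phi_k^2+\sum_ra_r\sum_{j<k}T^r_{k,j}\phi_k\phi_j\Big).
\]
By Lemma~\ref{L:hardy}, the sum of these terms over $k>n$ is at most $CA^2/n$.
\end{proof}

\begin{theorem}\label{T:long}
If $\bar h<2$, then there is $N_0$, depending only on the weights $(a_r)$, such that for every $N\ge N_0$ Algorithm MM satisfies
\[
f(x_N)-f^*\le\frac{LR^2}{4S_N+2},\qquad \|f'(x_N)\|\le\frac{LR}{S_N+1},
\]
and both bounds are attained.
\end{theorem}

\begin{proof}
Attainment is Theorem~\ref{T:lower}, so it suffices to prove \eqref{E:energy}. By Lemmas~\ref{L:sum} and \ref{L:tail}(a), we may assume that $\sum_{k\le K}\|e_k\|^2\ge\kappa A^2$. Put $\eta=s\varepsilon\kappa/3$ and fix $m>\max\{K,m_\eta\}$. Let $n$ be an index with $s(n-m)\ge2$ and $S_n<S_N$, to be chosen at the end. By \eqref{E:asym}, $\Lambda_n-\Lambda_m\ge1$.

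\emph{Step 1: the numbers $\ell_i:=\ip{e_i}{g_N}$, $i\le n$, are almost nonnegative.}
We have $x_i-x_N=\sum_l\omega_lg_l$, with $0\le\omega_l\le s$ and $\sum_l\omega_l=S_N-S_i$. By monotonicity of $f'$, the Cauchy--Schwarz inequality and \eqref{E:e},
\[
0\le\ip{e_i}{x_i-x_N}=(S_N-S_i)\ell_i+\sum_l\omega_l\ip{e_i}{e_l}\le(S_N-S_i)\ell_i+4A^2\sqrt{s(S_N-S_i)} .
\]
Hence
\begin{equation}\label{E:ell}
\ell_i\ge-\frac{CA^2}{\sqrt{S_N-S_n}}\qquad(0\le i\le n).
\end{equation}

\emph{Step 2: a lower bound on $\psi_i$ for $i<m$.}
In \eqref{E:pair}, insert $z_i-z_n=\sum_{i\le l<n}w_lg_l$ and \eqref{E:pend2}, and write every $g_l$ as $g_N+e_l$. With $v_i=e_i-\sum_{l<i}p_{i+1,l}\,e_l$ and $q_i=\ip{e_i}{v_i}-\frac12w_i\|e_i\|^2$, we obtain
\begin{align*}
\psi_i-\frac{w_i}2\|g_i\|^2\ \ge\ {}&\psi_n+\Big(\Lambda_n-\Lambda_i-\frac{w_i}2\Big)\|g_N\|^2+q_i\\
&+(1-\rho_i)\ell_i+\sum_{i<l<n}w_l\ell_l+(\Lambda_n-\Lambda_i-1+\rho_i)\ell_n\\
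&+\Big\langle e_n,\ \sum_{i\le l<n}w_le_l-v_i\Big\rangle .
\end{align*}
The coefficients in the second line are nonnegative and sum to at most $2sn$, so \eqref{E:ell} applies to that line. By \eqref{E:e}, the third line is at least $-C\sqrt n\,\|e_n\|A$. Using Lemma~\ref{L:tail}(c) for $\psi_n$, we get
\begin{equation}\label{E:head}
\psi_i-\frac{w_i}2\|g_i\|^2\ge\psi_N+\Big(S_N-\Lambda_i-\frac{w_i}2\Big)\|g_N\|^2+q_i-\zeta,
\end{equation}
where
\[
\zeta=C\Big(\frac{A^2}n+\sqrt n\,\|e_n\|A+\frac{nA^2}{\sqrt{S_N-S_n}}\Big).
\]

\emph{Step 3: summation.}
By \eqref{E:star}, $\frac12\|z_i\|^2-\frac12\|z_{i+1}\|^2$ is at least $w_i$ times the left side of \eqref{E:head}. Sum over $i<m$, use $\sum_{i<m}w_i(\Lambda_i+w_i/2)=\Lambda_m^2/2$, and add \eqref{E:sum}. This gives
\begin{equation}\label{E:total}
\tfrac12\|x_0\|^2-\Big(\tfrac12\|x_N\|^2+S_N\psi_N+\tfrac12S_N^2\|g_N\|^2\Big)\ge\sum_{i<m}w_iq_i+Q_m-sm\zeta .
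\end{equation}
Since $p_{i+1,l}\le\sum_{r\ge i-l}a_r$, all row and column sums of the array $(p_{i+1,l})_{l<i}$ are at most $c$. Therefore
\[
\sum_{i<m}q_i\ge\Big(1-\frac s2-c\Big)\sum_{i<m}\|e_i\|^2\ge\varepsilon\kappa A^2 .
\]
For $i<m$ we also have $|q_i|\le CA^2$ and $0\le s-w_i\le c/(N-m)$. Since $Q_m\ge-\eta A^2$ and $s\varepsilon\kappa=3\eta$, the right side of \eqref{E:total} is at least
\begin{equation}\label{E:margin}
2\eta A^2-\frac{Cm}{N-m}A^2-sm\zeta .
\end{equation}

\emph{Step 4: the choice of $n$ and $N_0$.}
Let $m+2/s\le n_1<n_2$ be integers, let $B=\sum_{n=n_1}^{n_2}1/n$, and let $N$ be so large that $S_N>S_{n_2}$. By \eqref{E:e}, some $n\in[n_1,n_2]$ satisfies $n\|e_n\|^2\le4A^2/B$. For this $n$,
\[
\zeta\le CA^2\Big(\frac1{n_1}+\frac1{\sqrt B}+\frac{n_2}{\sqrt{S_N-S_{n_2}}}\Big).
\]
Choose $n_1$ large, then $n_2$ so that $B$ is large, and finally $N_0$. Since $S_N\to\infty$, this makes \eqref{E:margin} nonnegative for all $N\ge N_0$. These choices depend only on $(a_r)$, and \eqref{E:energy} follows from \eqref{E:total}.
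\end{proof}

Thus \eqref{E:hb} is the exact worst case of the heavy-ball method for all large $N$ whenever $\alpha<2(1-\beta)^2/(1+\beta)$. Unlike the result of \cite{Kim} for the gradient method, the proof does not identify the smallest $N_0$.

\subsection{Limits on the Step Sizes}

Consider the gradient method on $f(x)=\frac12x^2$. With $h=2$ the error never decreases, so the condition $\bar h<2$ in Theorem~\ref{T:long} cannot be weakened to $\bar h\le2$. With $h>3/2$ and $N=1$ the bound \eqref{E:DT} fails, so the constant $1$ in Theorems~\ref{T:finite} and \ref{T:momentum} cannot be raised above $3/2$. The next result shows that the dependence on the memory is also necessary.

\begin{proposition}\label{P:over}
For Algorithm FO, let $\Gamma=\sum_{k<N}w_k(1-S_k)_+-1$. If $\Gamma>0$, then some one-dimensional instance satisfies
\[
f(x_N)-f^*\ge\Gamma^2\,\frac{LR^2}{4S_N+2}.
\]
\end{proposition}

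\begin{proof}
Take $L=R=x_0=1$ and $\gamma=\Gamma/(2S_N+1)$. Define $f$ by $f(0)=0$ and $f'(x)=\max\{x,-\gamma\}$. As long as $S_k\le1$, induction gives $1-S_k\le x_k=g_k\le1$. Hence $g_k\ge(1-S_k)_+-\gamma$ for every $k$, and
\[
x_N=1-\sum_{k<N}w_kg_k\le-\Gamma+\gamma S_N=-\gamma(S_N+1).
\]
Therefore $f_N\ge\gamma^2(S_N+\frac12)=\Gamma^2/(4S_N+2)$.
\end{proof}

For Algorithm MM, $\Gamma$ tends to $\Gamma_\infty=s\sum_{k\ge0}(1-S_k)_+-1$ as $N\to\infty$. If $\Gamma_\infty>1$, the first bound in \eqref{E:main} fails for all large $N$.

For the heavy-ball method, $S_k\le\alpha k^2$, so
\[
\Gamma_\infty\ge\frac\alpha{1-\beta}\int_0^\infty(1-\alpha t^2)_+\,dt-1=\frac{2\sqrt\alpha}{3(1-\beta)}-1 .
\]
For a fixed delay, that is, $a_\tau=h$ with all other weights zero, we have $S_k=h(k-\tau)_+$. The trapezoidal rule overestimates the integral of the convex function $(1-t)_+$, so
\[
\Gamma_\infty=h\tau+h\sum_{j\ge0}(1-hj)_+-1\ge\frac{(2\tau+1)h-1}2 .
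\]
The table collects the conclusions for these two methods.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
Worst case equals $LR^2/(4S_N+2)$ & Heavy ball & Fixed delay\\ \hline
for every $N$ & $\alpha\le\frac{(1-\beta)^2}{1+\beta}$ & $h\le\frac1{2\tau+1}$\\
for every large $N$ & $\alpha<\frac{2(1-\beta)^2}{1+\beta}$ & $h<\frac2{2\tau+1}$\\
for no large $N$ & $\alpha>9(1-\beta)^2$ & $h>\frac3{2\tau+1}$
\end{tabular}
\end{center}

The range of validity of the formula is thus determined up to an absolute constant, uniformly in $\beta$ and $\tau$. We have not determined the exact thresholds, nor the worst case beyond them. In particular, the parameters $\alpha=1$, $\beta=\frac12$ used in the computations of \cite{DT} have $\bar h=6$ and are not covered.

\appendix
\section{Proof of Lemma~\ref{L:hardy}}

The second inequality is the dual form of Hardy's inequality, and the proof of the first adapts the classical summation by parts argument; see \cite[Chapter IX]{HLP}. Since $T^0=0$, let $r\ge1$. Put
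\[
X=\sum_{k\le r}\phi_k^2,\qquad Y=\sum_{k>r}\phi_k^2,\qquad \theta=\frac{2r+1}{2r+2}.
\]

\paragraph{Two summations by parts.}
From $G_k=G_{k-1}-\phi_k/k$ we get
\[
k(G_{k-1}^2-G_k^2)=2\phi_kG_{k-1}-\frac{\phi_k^2}k .
\]
Sum this over $1\le k\le r$ and use $2\phi_kG_{k-1}\le2\phi_k^2+\frac12G_{k-1}^2$:
\[
\sum_{k=0}^{r-1}G_k^2-rG_r^2\le\frac12\sum_{k=0}^{r-1}G_k^2+\Big(2-\frac1r\Big)X .
\]
Since $1-\frac1{2r}\le\theta$, it follows that
\begin{equation}\label{E:A1}
\sum_{k=0}^{r-1}G_k^2\le2rG_r^2+4\theta X .
\end{equation}
Taking $r$ beyond the support of $\phi$ proves the second inequality of the lemma. Summing the same identity over $k>r$ gives
\begin{equation}\label{E:A2}
(r+1)G_r^2+\sum_{k>r}G_k^2\le2\sum_{k>r}\phi_kG_{k-1}.
\end{equation}

\paragraph{The bound on $T^r$.}
By the definition of $T^r$,
\begin{equation}\label{E:A3}
\sum_{j<k}T^r_{k,j}\phi_k\phi_j=\sum_{0<k-j\le r}\phi_k\phi_j+(r+1)\sum_{k>r}\phi_k(G_{k-1-r}-G_{k-1}).
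\end{equation}
In the first sum on the right, each index occurs in at most $2r$ pairs, and each index $k\le r$ in at most $2r-1$ pairs. That sum is therefore at most $(r-\frac12)X+rY$.

For the second sum, note that $\frac{2r+1}{4\theta}=\frac{r+1}2$ and $\frac1{4\theta}\le\frac12$. By \eqref{E:A1} and then \eqref{E:A2},
\begin{align*}
\sum_{k>r}\phi_kG_{k-1-r}&\le\theta Y+\frac1{4\theta}\sum_{k\ge0}G_k^2\\
&\le\theta Y+X+\frac{r+1}2G_r^2+\frac12\sum_{k>r}G_k^2\ \le\ \theta Y+X+\sum_{k>r}\phi_kG_{k-1}.
\end{align*}
Hence \eqref{E:A3} is at most
\[
\Big(r-\frac12\Big)X+rY+(r+1)(X+\theta Y)=\Big(2r+\frac12\Big)(X+Y),
\]
as claimed. \qed

\end{document}
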